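# An Elementary Proof of Global Convergence for a Class of Squared Smoothing Newton Methods for Box Constrained $P_0$ Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the global convergence theorem of Zhou, Sun and Qi for their regularized squared smoothing Newton methods. The theorem assumes a continuously differentiable $P_0$-function on a box, a nonempty and bounded solution set, and a smoothing function that is continuously differentiable for positive smoothing parameters. It states that the iterates are bounded and that every accumulation point solves the reformulated equation. Our proof rests on one coordinatewise inequality and one minimization over a ball. It uses neither the mountain pass theorem, nor degree theory, nor the theory of $P_0$-matrices.

**Key Words** variational inequality problem, $P_0$-function, smoothing Newton method, regularization, global convergence.

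## 1 INTRODUCTION

Let $X=\{y\in\mathbb R^n\mid a\le y\le b\}$, where $-\infty\le a_i<b_i\le+\infty$, and let $F$ be a continuously differentiable map from an open set containing $X$ into $\mathbb R^n$. The box constrained variational inequality problem asks for $y^*\in X$ with
$$(y-y^*)^TF(y^*)\ge0\quad\text{for all }y\in X. \tag{1.1}$$
Let $\Pi_X$ be the projection onto $X$. A point $y$ solves (1.1) exactly when $y=\Pi_X(y-F(y))$. Hence the zero set of Robinson's normal map [9],
$$E(x):=F(\Pi_X(x))+x-\Pi_X(x),$$
is
$$Z:=\{y-F(y)\mid y\text{ solves (1.1)}\}. \tag{1.2}$$

Qi, Sun and Zhou [6] smoothed $E$ and applied Newton's method with the smoothing parameters as additional unknowns. Zhou, Sun and Qi [12] proposed a regularized version. Their main result [12, Theorem 3.1] gives global convergence when $F$ is a $P_0$-function on $X$ and the solution set is nonempty and bounded. They prove nonsingularity of the Newton matrix by computing it and applying results on $P_0$-matrices, and they prove a coercivity lemma by a separate case analysis. For the rest they refer to the proofs of Sun [11, Theorem 4.1] and H.-D. Qi [5, Theorem 4.6].

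The main difficulty is to keep the iterates bounded while the regularization vanishes, because the merit function can have unbounded level sets. The arguments we know for this step use one of two tools. The first is the mountain pass theorem, which Facchinei and Kanzow [1] applied to regularized $P_0$ problems. The second is the theory of locally uniform limits of injective continuous maps, developed by Gowda and Sznajder [3] and Ravindran and Gowda [8]. The second tool is quick to apply, but its proof needs the Brouwer degree and the fact that an injective map has nonzero degree.

Neither tool is needed here. The smoothed maps are injective, and they also have nonsingular Jacobians, which must be shown anyway to define the Newton step. With both properties at hand, boundedness follows by minimizing a squared residual over a ball (Lemma 3.2). Moreover, injectivity, nonsingularity and coercivity all follow in a few lines from one inequality (Lemma 2.2), so the entries of the Newton matrix are never computed.

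Several ingredients come from earlier work. Minimizing a squared residual is the classical device in the proof of the inverse function theorem [10, Theorem 2-11]. Finding a preimage in a bounded set and then invoking injectivity is the pattern of [3, 8]. Lemma 2.2 is a quantitative relative of the result of Gowda and Tawhid [4] that the normal map inherits the $P_0$ property. The truncation in Lemma 3.1 is used in [1, 12]. The descent estimate and the bounds on the smoothing parameters are from [6]. The plan of first driving the merit function to zero is from [5, 11]. Our contribution is to remove the topological step and to reduce the analysis of the smoothed map to a single inequality.

Section 2 defines the smoothed map and proves the inequality. Section 3 states the algorithm and proves the theorem. Section 4 contains final remarks.

We write $N=\{1,\dots,n\}$ and $X_i=[a_i,b_i]\cap\mathbb R$, and $\Pi_i$ denotes the projection of $\mathbb R$ onto $X_i$. The set $I_a$ consists of the indices with $a_i$ finite and $b_i=+\infty$. The set $I_b$ consists of those with $a_i=-\infty$ and $b_i$ finite. Norms are Euclidean, vector inequalities are componentwise, and a prime denotes a Jacobian.

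## 2 SOME PRELIMINARIES

**Definition 2.1** $F$ is a *$P_0$-function on $X$* if any two distinct points $y,\hat y\in X$ admit an index $i$ with $y_i\ne\hat y_i$ and $(y_i-\hat y_i)(F_i(y)-F_i(\hat y))\ge0$.

Let $\rho$ be a probability density on $\mathbb R$ with $\kappa:=\int|s|\rho(s)\,ds<\infty$. The Gabriel–Moré smoothing [2] of $\Pi_i$ is
$$q_i(\mu,w):=\int_{-\infty}^{\infty}\Pi_i(w-|\mu|s)\,\rho(s)\,ds,\qquad(\mu,w)\in\mathbb R^2 .$$
(Infinite endpoints are treated in [12] by a limit, which gives this formula by dominated convergence.) Clearly $q_i(\mu,w)\in X_i$ and $q_i(0,w)=\Pi_i(w)$. Since $\Pi_i$ is nondecreasing and nonexpansive, $q_i$ is nondecreasing in $w$ and
$$|q_i(\mu,w)-q_i(\hat\mu,\hat w)|\le|w-\hat w|+\kappa|\mu-\hat\mu|. \tag{2.1}$$

**Assumption 2.1** Each $q_i$ is continuously differentiable on $\mathbb R_{++}\times\mathbb R$.

For $v\in X_i$ and $\mu,f\in\mathbb R$, put
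$$s_i(\mu,v,f):=\begin{cases}(v-a_i)\,[q_i(\mu,f+a_i)-a_i]&\text{if }i\in I_a,\\ -(b_i-v)\,[b_i-q_i(\mu,f+b_i)]&\text{if }i\in I_b,\\ 0&\text{otherwise.}\end{cases}$$
The first expression is a product of nonnegative nondecreasing functions of $v$ and $f$. The second is minus a product of nonnegative nonincreasing ones. Thus
$$s_i(\mu,v,f)\text{ is nondecreasing in }v\text{ and in }f. \tag{2.2}$$

Fix $\alpha\ge0$ and $\lambda>0$ for the rest of the paper. For $z=(u,x)\in\mathbb R^n\times\mathbb R^n$, define $p(u,x)\in X$ by $p_i(u,x):=q_i(u_i,x_i)$. Writing $y=p(u,x)$, set
$$G_i(u,x):=F_i(y)+\alpha s_i(u_i,y_i,F_i(y))+(x_i-y_i)+\lambda u_iy_i,\qquad H(z):=\begin{pmatrix}u\\G(u,x)\end{pmatrix}. \tag{2.3}$$
This is the map $H$ of [12, (2.8)], with the regularization term included in $G$. By (2.1), $H$ is locally Lipschitz on $\mathbb R^{2n}$. Under Assumption 2.1 it is continuously differentiable on
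$$\mathcal O:=\mathbb R^n_{++}\times\mathbb R^n .$$

The first lemma is stated without proof in [12].

**Lemma 2.1** *The zero set of $G(0,\cdot)$ is $Z$.*

**Proof.** Let $y=\Pi_X(x)$. Then $G_i(0,x)=E_i(x)+\alpha T_i$, where $T_i$ equals $(y_i-a_i)\max\{F_i(y),0\}$ for $i\in I_a$, equals $(b_i-y_i)\min\{F_i(y),0\}$ for $i\in I_b$, and is zero otherwise. If $T_i\ne0$, then $y_i$ is interior to $X_i$. So $x_i=y_i$, and $E_i(x)=F_i(y)$ has the same strict sign as $T_i$. Hence $G_i(0,x)=0$ if and only if $E_i(x)=0$. ∎

The $P_0$ property enters only through the next inequality.

**Lemma 2.2** *Suppose that $F$ is a $P_0$-function on $X$. If $u\in\mathbb R^n_{++}$ and $x\ne\hat x$, then there is an index $i$ with*
$$|G_i(u,x)-G_i(u,\hat x)|\ \ge\ \min\{1,\lambda u_i\}\,|x_i-\hat x_i|\ >\ 0. \tag{2.4}$$

**Proof.** Let $y=p(u,x)$ and $\hat y=p(u,\hat x)$. After interchanging $x$ and $\hat x$ if necessary, we can find $i$ with
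$$x_i>\hat x_i\quad\text{and}\quad F_i(y)\ge F_i(\hat y).$$
Indeed, if $y=\hat y$, take any coordinate in which $x$ and $\hat x$ differ. If $y\neq\hat y$, take the index in Definition 2.1 and arrange that $y_i>\hat y_i$. Then $x_i>\hat x_i$, because $q_i(u_i,\cdot)$ is nondecreasing.

Put $\xi=x_i-\hat x_i$ and $\eta=y_i-\hat y_i$. Monotonicity of $q_i$ and (2.1) give $0\le\eta\le\xi$. By the choice of $i$ and (2.2), the first two terms of $G_i$ in (2.3) are at least as large at $x$ as at $\hat x$. Therefore
$$G_i(u,x)-G_i(u,\hat x)\ge(\xi-\eta)+\lambda u_i\eta\ge\min\{1,\lambda u_i\}\,\xi .\qquad∎$$

**Corollary 2.1** *Suppose that Assumption 2.1 holds and that $F$ is a $P_0$-function on $X$. For every $z=(u,x)\in\mathcal O$, the map $G(u,\cdot)$ is injective and the matrices $G'_x(z)$ and $H'(z)$ are nonsingular.*

**Proof.** Injectivity is immediate from (2.4). Given $h\ne0$, apply (2.4) to $x+h/m$ and $x$ for $m=1,2,\dots$. Some index $i$ occurs infinitely often. Multiplying by $m$ and passing to the limit gives
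$$|(G'_x(z)h)_i|\ge\min\{1,\lambda u_i\}|h_i|>0 .$$
So $G'_x(z)$ is nonsingular. The matrix $H'(z)$ is block triangular with diagonal blocks $I$ and $G'_x(z)$. ∎

## 3 CONVERGENCE OF THE SQUARED SMOOTHING NEWTON METHODS

Take $\bar u\in\mathbb R^n_{++}$ and $\gamma\in(0,1)$ with $\theta:=1-\gamma\|\bar u\|>0$, and put
$$\bar z:=(\bar u,0),\qquad\psi(z):=\|H(z)\|^2,\qquad\beta(z):=\gamma\min\{1,\psi(z)\}.$$

**Algorithm 3.1** (Zhou, Sun and Qi [12])

*Step 0.* Fix $\delta\in(0,1)$, $\sigma\in(0,1/2)$ and any $x^0\in\mathbb R^n$. Set $z^0=(\bar u,x^0)$ and $k=0$.

*Step 1.* Stop if $H(z^k)=0$. Otherwise put $\beta_k=\beta(z^k)$.

*Step 2.* Solve $H(z^k)+H'(z^k)\Delta z^k=\beta_k\bar z$.

*Step 3.* Let $t_k$ be the largest $t\in\{1,\delta,\delta^2,\dots\}$ with
$$\psi(z^k+t\Delta z^k)\le(1-2\sigma\theta t)\,\psi(z^k).$$

*Step 4.* Set $z^{k+1}=(u^{k+1},x^{k+1})=z^k+t_k\Delta z^k$, increase $k$ by one, and return to Step 1.

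We need two bounds, both valid for arbitrary sequences. The first applies when $u^k$ stays away from zero, and the second when $H(u^k,x^k)$ tends to zero.

**Lemma 3.1** *Suppose that $F$ is a $P_0$-function on $X$. If $c\bar u\le u^k\le\bar u$ for some $c>0$ and all $k$, and $\{G(u^k,x^k)\}$ is bounded, then $\{x^k\}$ is bounded.*

**Proof.** Otherwise, pass to a subsequence on which $|x_i^k|\to\infty$ for all $i$ in a nonempty set $J$, while the other coordinates stay bounded. Let $\hat x^k$ be $x^k$ with its coordinates in $J$ replaced by zero. Then $\{(u^k,\hat x^k)\}$ is bounded, and by continuity so is $\{G(u^k,\hat x^k)\}$. For large $k$ the points $x^k$ and $\hat x^k$ differ exactly in the coordinates in $J$. So (2.4) gives
$$\|G(u^k,x^k)-G(u^k,\hat x^k)\|\ge\min_{i\in J}\big(\min\{1,\lambda c\bar u_i\}\,|x_i^k|\big)\to\infty,$$
a contradiction. ∎

**Lemma 3.2** *Suppose that Assumption 2.1 holds and that $F$ is a $P_0$-function on $X$. Let $B$ be a closed ball whose interior meets $Z$ and whose boundary $\partial B$ does not. If $(u^k,x^k)\in\mathcal O$ and $H(u^k,x^k)\to0$, then $x^k\in B$ for all large $k$.*

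**Proof.** Let $w^k$ minimize
$$f_k(w):=\|G(u^k,w)-G(u^k,x^k)\|^2$$
over $w\in B$. We have $u^k\to0$ and $G(u^k,x^k)\to0$, and $G$ is uniformly continuous on compact sets. So $f_k\to\|G(0,\cdot)\|^2$ uniformly on $B$. By Lemma 2.1, this limit vanishes at an interior point of $B$ and has a positive minimum on $\partial B$. Hence $w^k$ is interior to $B$ for large $k$, and then
$$0=\nabla f_k(w^k)=2\,G'_x(u^k,w^k)^T\,[G(u^k,w^k)-G(u^k,x^k)].$$
Now apply Corollary 2.1. Nonsingularity gives $G(u^k,w^k)=G(u^k,x^k)$, and injectivity gives $x^k=w^k\in B$. ∎

**Assumption 3.1** (i) $F$ is a $P_0$-function on $X$. (ii) Problem (1.1) has a nonempty and bounded solution set.

The following is Theorem 3.1 of [12].

**Theorem 3.1** *Let Assumptions 2.1 and 3.1 hold, and let $\alpha\ge0$ and $\lambda>0$. Then Algorithm 3.1 is well defined and generates an infinite sequence $\{z^k\}$. This sequence is bounded, and $H$ vanishes at each of its accumulation points.*

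**Proof.** (a) *The algorithm is well defined.* On $\mathcal O$ we have $\psi>0$. By Corollary 2.1, the direction
$$d(z):=H'(z)^{-1}[\beta(z)\bar z-H(z)]$$
is defined and continuous there. Since $\beta(z)\le\gamma\|H(z)\|$,
$$\psi'(z)d(z)=-2\psi(z)+2\beta(z)H(z)^T\bar z\le-2\theta\psi(z)<-2\sigma\theta\psi(z).$$
So each $z\in\mathcal O$ admits a power $t$ of $\delta$ with $\psi(z+td(z))<(1-2\sigma\theta t)\psi(z)$. By continuity, the same $t$ works in a neighbourhood of $z$. Thus the line search terminates at every point of $\mathcal O$, and its step length has a positive lower bound on each compact subset of $\mathcal O$.

We show by induction that
$$0<\beta_k\bar u\le u^k\le\bar u. \tag{3.1}$$
This holds for $k=0$. If it holds for $k$, then $z^k\in\mathcal O$, so the algorithm does not stop and $z^{k+1}$ exists. The first block of the equation in Step 2 gives
$$u^{k+1}=(1-t_k)u^k+t_k\beta_k\bar u,$$
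which lies between $\beta_k\bar u$ and $\bar u$. Also $0<\psi(z^{k+1})\le\psi(z^k)$, so $0<\beta_{k+1}\le\beta_k$. This proves (3.1) for $k+1$.

(b) *$H(z^k)\to0$.* Suppose that the decreasing sequence $\{\psi(z^k)\}$ has a positive limit. Then $\beta_k\ge c$ for some $c>0$. By (3.1) and Lemma 3.1, all iterates lie in a compact subset of $\mathcal O$. By (a), $t_k\ge t$ for some $t>0$. Hence $\psi(z^k)\le(1-2\sigma\theta t)^k\psi(z^0)\to0$, a contradiction. By continuity, $H$ vanishes at every accumulation point.

(c) *Boundedness.* The solution set of (1.1) is closed, so it is nonempty and compact by Assumption 3.1(ii). By (1.2), the same is true of $Z$. Apply Lemma 3.2 to a ball containing $Z$ in its interior. It shows that $\{x^k\}$ is bounded, and (3.1) bounds $\{u^k\}$. ∎

**Remark.** Parts (a) and (b) do not use Assumption 3.1(ii).

The proof of the main theorem is now complete. Applied to small balls, Lemma 3.2 also gives convergence of the whole sequence in the companion result [12, Theorem 3.2], which we include as a supplement. The rate estimate itself is the standard one of [6, 7].

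We use two facts from L. Qi and J. Sun [7], where semismoothness of vector functions is defined. Let $H$ be locally Lipschitz, with Clarke generalized Jacobian $\partial H$. First, if all matrices in $\partial H(z^*)$ are nonsingular, then those in $\partial H(z)$ have uniformly bounded inverses for $z$ near $z^*$. Second, if $H$ is semismooth at $z^*$, then
$$\sup_{V\in\partial H(z)}\|H(z)-H(z^*)-V(z-z^*)\|=o(\|z-z^*\|)\quad\text{as }z\to z^*. \tag{3.2}$$
If $H$ is strongly semismooth at $z^*$, the right side is $O(\|z-z^*\|^2)$.

**Theorem 3.2** *Under the hypotheses of Theorem 3.1, let $z^*$ be an accumulation point of $\{z^k\}$ at which $H$ is semismooth and all matrices in $\partial H(z^*)$ are nonsingular. Then $e_k:=\|z^k-z^*\|\to0$, and*
$$e_{k+1}=o(e_k),\qquad u_i^{k+1}=o(u_i^k),\quad i\in N.$$
*If $H$ is strongly semismooth at $z^*$, then $e_{k+1}=O(e_k^2)$ and $u_i^{k+1}=O((u_i^k)^2)$.*

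**Proof.** By Theorem 3.1, $H(z^*)=0$, so $z^*=(0,x^*)$ with $x^*\in Z$. By the two facts and Lipschitz continuity, $\|H(z)\|$ lies between two positive multiples of $\|z-z^*\|$ near $z^*$. Thus $x^*$ is isolated in $Z$. Lemma 3.2, applied to arbitrarily small balls centred at $x^*$, gives $z^k\to z^*$.

Since $\beta_k=O(e_k^2)$, (3.2) yields
$$z^k+\Delta z^k-z^*=H'(z^k)^{-1}\big[H'(z^k)(z^k-z^*)-H(z^k)+\beta_k\bar z\big]=o(e_k).$$
Hence $\psi(z^k+\Delta z^k)=o(\psi(z^k))$. As $1-2\sigma\theta>0$, we get $t_k=1$ and $u^{k+1}=\gamma\psi(z^k)\bar u$ for large $k$. So $e_{k+1}=o(e_k)$ and $u_i^{k+1}/u_i^k=\psi(z^k)/\psi(z^{k-1})\to0$.

In the strongly semismooth case the displayed vector is $O(e_k^2)$. Then $e_{k+1}=O(e_k^2)$ and $\psi(z^k)=O(\psi(z^{k-1})^2)$, which gives $u_i^{k+1}=O((u_i^k)^2)$. ∎

## 4 CONCLUSIONS

We have proved the global convergence theorem of [12] under its original hypotheses, using only compactness and calculus. The proof covers every box, every $\alpha\ge0$ and $\lambda>0$, and every Gabriel–Moré smoothing function satisfying Assumption 2.1. It needs the $P_0$ property only on $X$.

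Lemma 3.2 relies on differentiability of the approximating maps, so it does not replace the results of [3, 8] for maps that are merely continuous. Apart from identifying the zero set, it uses only that $G$ is continuous and that $G(u,\cdot)$ is injective with nonsingular Jacobian for $u>0$. The same argument therefore applies to any other smoothing with these properties.
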